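\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,mathtools}
\providecommand{\R}{\mathbb{R}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\T}{\mathrm{T}}
\providecommand{\argmin}{\operatornamewithlimits{argmin}}
\providecommand{\argmax}{\operatornamewithlimits{argmax}}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1, #2}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\begin{document}

\title{Limits of Learning Rate Adaptation in Saddle Point Optimization with Minimization Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A saddle point can be sought by repeatedly moving each variable toward the output of a minimization oracle. With one shared learning rate, the number of steps grows quadratically in the strength $\sigma$ of the interaction. We ask how much is gained by giving each variable its own adaptive rate. We consider exact oracles and $f(x,y)=g(x)+x^\T My-h(y)$, where $g$ and $h$ are $1$-strongly convex and $\norm{M}\leq\sigma$. On quadratic functions, separate rates improve $\sigma^2$ to $\sigma$. We prove that this gain disappears in the worst case. For every horizon $T$ and every deterministic rule that chooses rates in $[0,1]$ from the past iterates, oracle outputs, and duality gaps, there is a high-dimensional $\mathcal{C}^\infty$ instance on which $T$ steps leave at least a fraction $\ell^{-c}\exp(-\ell^{c}T/\sigma^2)$ of the gap. Here $\ell=\log_2(4T)$ and $c$ is an absolute constant. Neither restriction on the rule can be dropped. Random rates in $[0,1]$ reduce the expected gap by a factor $\zeta$ in $O(\sigma^{3/2}\log(2/\zeta))$ steps, and a periodic schedule with one negative rate needs $O(\sigma\log(2/\zeta))$ steps.
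\end{abstract}

\keywords{Saddle Point Optimization, Minimization Oracle, Learning Rate Adaptation, Lower Bound}

\maketitle
\sloppy

\section{Introduction}

This paper concerns the problem
\begin{equation}
  \min_{x\in\R^m}\max_{y\in\R^n} f(x,y)
\end{equation}
when a solver is available for each variable with the other held fixed. Robust adversarial reinforcement learning \cite{pinto} is an example. Akimoto \cite{akimoto} analyzed the method that calls both solvers and moves a fraction $\eta$ of the way to their outputs; see also \cite{amm}. If $\sigma$ measures the interaction between $x$ and $y$, the best local rate requires $\eta\approx\sigma^{-2}$, and about $\sigma^2$ steps are spent per digit of accuracy. The same work proposes to adapt $\eta\leq1$ from the observed progress.

A quadratic example shows that no sequence of \emph{shared} rates does better. Once $x$ and $y$ have separate rates, the example loses its force. Separate rates allow alternating updates, two time scales, and occasional long steps, and alternation alone solves quadratic problems in about $\sigma$ steps per digit. To our knowledge, the only lower bounds available for separate rates are of order $\sigma$ and come from quadratic instances such as those of \cite{zhz}. One may therefore hope that a good adaptation mechanism improves the exponent.

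Results on gradient methods encourage this hope. Step sizes alone accelerate gradient descent \cite{silver}. The resulting exponent is optimal among predetermined schedules \cite{ye,jeong}, and randomization can improve on it \cite{arcsine,beating}. For gradient descent--ascent, alternation improves the global complexity \cite{lee}, and negative step sizes attain the optimal order \cite{slingshot}. Alternation also accelerates mirror descent in bilinear games under a bound on third derivatives \cite{wtp}.

We show that the oracle-based method behaves differently. Our results concern strongly convex--concave functions with bilinear interaction and exact oracles.

The main result is a lower bound (Theorem~\ref{thm:lower}). No deterministic rule with rates in $[0,1]$ improves the dimension-free worst-case complexity $\sigma^2$ of the last iterate by more than polylogarithmic factors. The rule may use separate rates and adapt them to the whole history, including the duality gaps. Thus the exponent in \cite{akimoto} is globally optimal in a class of methods far larger than the one studied there.

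We also show that both restrictions are needed. Independent random rates in $[0,1]$ achieve the order $\sigma^{3/2}$ in expectation, with no smoothness assumption (Theorem~\ref{thm:random}). Hence a random schedule that observes nothing is polynomially faster in the worst case than every deterministic adaptive rule with the same range. With one negative rate, a known accelerated scheme can be simulated, which gives the order $\sigma$ (Proposition~\ref{prop:negative}).

\section{Formulation}

\paragraph{Notation}
Norms are Euclidean for vectors and spectral for matrices. For differentiable $U$, let $D_U(x',x)=U(x')-U(x)-\inner{\nabla U(x)}{x'-x}$. The letter $C$ denotes absolute constants. We call $x$ and $y$ the players. Their payoffs are $-f$ and $f$, respectively.

\paragraph{Bilinear Interaction}
For $\sigma\geq1$, let $\mathcal{B}_\sigma$ be the class of functions
\begin{equation}
  f(x,y)=g(x)+x^\T My-h(y),\qquad \norm{M}\leq\sigma,
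\end{equation}
where $g$ and $h$ are proper, closed, and $1$-strongly convex. They may take the value $+\infty$, and initial points are taken in their domains. For $f\in\mathcal{B}_\sigma\cap\mathcal{C}^2$, the local interaction parameter of \cite{akimoto} is $\bar\sigma=\norm{(\nabla^2g)^{-1/2}M(\nabla^2h)^{-1/2}}$, evaluated at the saddle point. It is at most $\sigma$.

\paragraph{Suboptimality Error}
The \emph{responses} $\hat x(y)=\argmin_x f(x,y)$ and $\hat y(x)=\argmax_y f(x,y)$ are unique and $\sigma$-Lipschitz. Progress is measured by the suboptimality error, or duality gap,
\begin{equation}
  G(x,y)=f(x,\hat y(x))-f(\hat x(y),y).
\end{equation}
Strong convexity gives
\begin{equation}\label{eq:residual}
  G(x,y)\geq\tfrac12\norm{\hat x(y)-x}^2+\tfrac12\norm{\hat y(x)-y}^2 .
\end{equation}

\section{Algorithm}

\paragraph{Oracle-based Update}
Step $t$ leads from time $t$ to time $t+1$ by
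\begin{equation}\label{eq:algo}
\begin{split}
  x_{t+1}&=x_t+\alpha_t(\hat x(y_t)-x_t),\\
  y_{t+1}&=y_t+\beta_t(\hat y(x_t)-y_t).
\end{split}
\end{equation}
The choice $\alpha_t=\beta_t=\eta$ is the method of \cite{akimoto} with exact oracles. Alternating updates are obtained by setting one rate to zero in each step. We write $G_t=G(x_t,y_t)$.

\paragraph{Learning Rate Rule}
The \emph{observations} at time $t$ are the vectors $x_t$, $y_t$, $\hat x(y_t)$, $\hat y(x_t)$ and the values $f(x_t,y_t)$, $f(\hat x(y_t),y_t)$, $f(x_t,\hat y(x_t))$. In particular, $G_t$ is observed. A \emph{deterministic rule} is any map from the observations at times $0,\dots,t$ to $(\alpha_t,\beta_t)$. It may depend on $\sigma$, the horizon, and the dimensions, and it need not be continuous.

\section{Convergence Analysis}

All proofs are in Appendix~\ref{apdx}. We start from a baseline, which states that the best local rate of \cite{akimoto} holds globally on $\mathcal{B}_\sigma$. It is a discrete form of the argument of Hofbauer and Sorin \cite{hs}, and closely related bounds are known \cite{zhao}.

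\begin{proposition}\label{prop:base}
Let $f\in\mathcal{B}_\sigma$ and $\alpha_t=\beta_t=1/(1+\sigma^2)$. Then $G_t\leq(\sigma^2/(1+\sigma^2))^t\,G_0$.
\end{proposition}

\subsection{Deterministic Learning Rates}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $\sigma\geq1$, let $T\geq1$ be an integer, and put $\ell=\log_2(4T)$. There are dimensions $m,n$ and an initial point such that, for every deterministic rule with values in $[0,1]^2$, some $f\in\mathcal{B}_\sigma\cap\mathcal{C}^\infty(\R^m\times\R^n,\R)$ satisfies
\begin{equation}\label{eq:lower}
  G_T\geq \ell^{-c}\exp\big(-\ell^{c}\,T/\sigma^2\big)\,G_0>0 .
\end{equation}
\end{theorem}

Consequently, a guarantee $G_T\leq\zeta G_0$ with $\zeta\leq\ell^{-2c}$ requires
\[
  T\geq\sigma^2\log(1/\zeta)/(2\ell^{c}),
\]
which matches Proposition~\ref{prop:base} up to the logarithmic factor. Taking $T=\lceil\sigma^2\rceil$ also shows that a guarantee $G_t\leq\mathrm{poly}(\sigma)\,\gamma^tG_0$ for all $t$ forces $1-\gamma\leq\sigma^{-2+o(1)}$.

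\subsection{Random and Negative Learning Rates}

A \emph{sweep} with rate $\eta$ consists of the two steps $(\alpha,\beta)=(\eta,0)$ and $(0,\eta)$, in either order.

\begin{theorem}\label{thm:random}
There is an absolute constant $c_0>0$ with the following property. Let $\gamma_0,\gamma_1,\dots$ be independent exponential variables with mean $\eta=c_0\sigma^{-3/2}$. Let sweep $j$ have rate $\min\{\gamma_j,1\}$, with $x$ moving first for even $j$ and $y$ moving first for odd $j$. Then, for every fixed $f\in\mathcal{B}_\sigma$ and every initial point,
\[
  \E[G_{2j}]\leq2(1-\eta/4)^j\,G_0 .
\]
\end{theorem}

\begin{proposition}\label{prop:negative}
Let $f\in\mathcal{B}_\sigma$ and $\eta=1/(1+\sigma)$. Repeat the three steps $(\alpha,\beta)=(\eta,0)$, $(-1/\sigma,\eta)$, $(\eta,0)$. Then $G_{3j}\leq(1-\eta)^jG_0$.
\end{proposition}

\subsection{Discussion}

For a shared rate, the lower bound is elementary. On the function $x^2/2+\sigma xy-y^2/2$ considered in \cite{akimoto}, a step multiplies $G$ by $(1-\eta)^2+\eta^2\sigma^2\geq\sigma^2/(1+\sigma^2)$.

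For separate rates, no quadratic example can serve. Sweeps in a fixed order are then successive over-relaxation \cite{young}. On a mode with interaction $s\leq\sigma$, a sweep has determinant $(1-\eta)^2$ and trace $2(1-\eta)-\eta^2s^2$. For $\eta=1/(1+\sigma)$, its spectral radius is therefore $1-\eta$. The obstruction in Theorem~\ref{thm:lower} is invisible to a local analysis.

An exact oracle meets the accuracy requirement of \cite{akimoto} for every tolerance, with unrestricted search radius. The lower bound thus applies to that model as well. It concerns the last iterate of \eqref{eq:algo}, and does not cover averaging or returning to a stored point. The hard instances have very large dimension, and we impose no uniform upper bound on $\nabla^2g$ and $\nabla^2h$. Our value of $c$ is in the thousands, so the theorem determines an exponent and gives no useful numerical bound for moderate $\sigma$.

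The negative step in Proposition~\ref{prop:negative} undoes the preceding move of $x$. What remains is an excessive-gap scheme in the manner of Nesterov \cite{nesterov}, and the idea of accelerating through negative steps is due to \cite{slingshot}. Theorem~\ref{thm:random} starts from the asymmetry of Bregman divergences, which \cite{wtp} controls by third derivatives. We cancel it in expectation instead. Random evaluation times play a related role in \cite{shen,even}.

\section{Construction of the Hard Instance}

This section describes the proof of Theorem~\ref{thm:lower} informally.

\paragraph{Ladder}
The instance is a chain of blocks, owned alternately by the two players. Each block switches the next one on by passing a threshold. Threshold chains tailored to a schedule also underlie the lower bounds for gradient descent in \cite{ma,ye}. Suppose that the rates of a block's owner sum to $a$ during the handover, and those of the opponent sum to $b$. Then the next block can carry about $a/b$ times as much error. This defeats coarse schedules. When the players move in finely interleaved steps, however, each handover loses a constant factor.

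\paragraph{Chase}
To recover the loss, we let two blocks respond with points on a path through the vertices of a simplex, where each is rewarded for being ahead. The response of a moving player is placed slightly ahead of the other's. Both players thus gain throughout, which is possible only because the trajectory is sampled at finitely many times. We show that $K$ such steps fit a function in $\mathcal{B}_\sigma$ as long as $K$ is somewhat smaller than $\sigma^2ab$. This is the source of the exponent $2$.

\paragraph{Programs}
The right handover times depend on future rates, which an adaptive rule has not yet chosen. We therefore run all plans at once in orthogonal subspaces, each scaled according to its description length. We then show that some plan gains enough to pay for its description.

\section{Summary and Final Remarks}

For the update \eqref{eq:algo} on $\mathcal{B}_\sigma$ in unrestricted dimension, deterministic adaptation of rates in $[0,1]$ cannot improve the worst-case exponent $2$ of a constant shared rate. Random rates achieve the exponent $3/2$, and signed rates achieve the exponent $1$.

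Several questions remain. (I) We do not know whether $3/2$ is optimal for random rates in $[0,1]$. (II) It is open whether any logarithmic loss in \eqref{eq:lower} is necessary. (III) The deterministic exponent may be smaller if the dimension, or the condition numbers of $g$ and $h$, are bounded. (IV) Our upper bounds assume exact oracles, and we have not determined the accuracy that they need.

\appendix
\section{Proofs}\label{apdx}

Let $U(x)=\max_y\{x^\T My-h(y)\}$ and $V(y)=\max_x\{-x^\T My-g(x)\}$. These functions are convex with $\sigma^2$-Lipschitz gradients, and $G=g+U+h+V$. The three upper bounds follow from one inequality.

\begin{proposition}\label{prop:step}
Let $\eta\in[0,1]$, $p=\hat x(\tilde y)$, and $q=\hat y(\tilde x)$, where $\tilde x,\tilde y$ are arbitrary. Put $x^+=x+\eta(p-x)$ and $y^+=y+\eta(q-y)$. Then
\begin{align*}
 G(x^+,y^+)\leq{}&(1-\eta)G(x,y)+D_U(x^+,\tilde x)+D_V(y^+,\tilde y)\\
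 &-(1-\eta)\big[D_U(x,\tilde x)+D_V(y,\tilde y)\big]\\
 &-\tfrac12\eta(1-\eta)\big[\norm{p-x}^2+\norm{q-y}^2\big].
\end{align*}
\end{proposition}

\begin{proof}
The tangent of $U$ at $\tilde x$ is the affine map $x'\mapsto x'^\T Mq-h(q)$. Hence
\begin{multline*}
 U(x^+)-D_U(x^+,\tilde x)\\
 =(1-\eta)[U(x)-D_U(x,\tilde x)]+\eta[p^\T Mq-h(q)].
\end{multline*}
The same identity holds for $V$ with last bracket $-p^\T Mq-g(p)$. Add both to the strong convexity bounds for $g(x^+)$ and $h(y^+)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:base} and~\ref{prop:negative}}

For Proposition~\ref{prop:base}, take $(\tilde x,\tilde y)=(x,y)$. The two positive divergences sum to at most $\frac12\sigma^2\eta^2[\norm{p-x}^2+\norm{q-y}^2]$, and $\sigma^2\eta=1-\eta$.

For Proposition~\ref{prop:negative}, the first step moves $x$ to $\tilde x=x+\eta(\hat x(y)-x)$. Since $1/\sigma=\eta/(1-\eta)$, the second step restores $x$ and produces $y^+$. The third produces $x^+$ with $\tilde y=y^+$. Let $\Delta=\norm{\hat x(y^+)-\hat x(y)}$. Then $D_U(x^+,\tilde x)\leq\sigma^2\eta^2\Delta^2/2$, whereas
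\[
 D_V(y,y^+)=f(\hat x(y^+),y)-f(\hat x(y),y)\geq\Delta^2/2 .
\]
The claim follows from $\sigma^2\eta^2\leq1-\eta$.

\subsection{Proof of Theorem~\ref{thm:random}}

In this subsection, indices count sweeps, and $\eta_j=\min\{\gamma_j,1\}$. Let $\E_j$ be the expectation given $\gamma_0,\dots,\gamma_{j-1}$. If $x$ moves first in sweep $j$, Proposition~\ref{prop:step} with $(\tilde x,\tilde y)=(x_{j+1},y_j)$ gives
\begin{equation}\label{eq:sweep}
 G_{j+1}\leq(1-\eta_j)G_j+P_j-(1-\eta_j)Q_j,
\end{equation}
where $P_j=D_V(y_{j+1},y_j)$ and $Q_j=D_U(x_j,x_{j+1})$. For the other order, exchange the players. In particular, $P_{j+1}=D_U(x_{j+2},x_{j+1})$. We show that $Q_j$ nearly cancels $P_{j+1}$.

First, consider motion along a line. Let $v=\hat x(y_j)-x_j$, $\phi(s)=U(x_j+sv)$, and $S=\gamma_j+\gamma_{j+1}$. Define
\begin{align*}
 \bar Q&=D_\phi(0,\gamma_j)=\int_0^{\gamma_j}s\,\phi''(s)\,ds,\\
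 \bar P&=D_\phi(S,\gamma_j)=\int_{\gamma_j}^{S}(S-s)\,\phi''(s)\,ds .
\end{align*}
The event $\gamma_j<s<S$ has probability $(s/\eta)e^{-s/\eta}$, and on it $S-s$ has conditional mean $\eta$. Therefore
\[
 \E_j\bar P=\int_0^\infty se^{-s/\eta}\phi''(s)\,ds=\E_j\bar Q .
\]

Next, we bound the deviation from the line. Let $R=\norm{v}+\norm{\hat y(x_j)-y_j}$, so that $R^2\leq4G_j$ by \eqref{eq:residual}, and let $k=\sigma S$. Measure the pair $(\hat x(y)-x,\hat y(x)-y)$ by the sum of its two norms. A step of one player with rate at most $S$ changes this pair by at most $2k$ times its size. Hence the direction of the $x$-step in sweep $j+1$ differs from $v$ by at most $((1+2k)^3-1)R$. Also $\abs{\eta_i-\gamma_i}\leq\gamma_i^2$. It follows that $x_{j+1}$ and $x_{j+2}$ are within $CSk(1+k)^2R$ of $x_j+\gamma_jv$ and $x_j+Sv$, respectively.

All these points lie within $r=CS(1+k)^3R$ of $x_j$. On that ball, $D_U$ is $C\sigma^2r$-Lipschitz in each argument. Since also $\eta_jQ_j\leq k^3R^2$, we obtain
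\[
 \abs{P_{j+1}-\bar P}+\abs{(1-\eta_j)Q_j-\bar Q}\leq Ck^3(1+k)^5G_j .
\]
As $\sigma\eta\leq c_0\leq1$, this gives
\[
 \E_j[P_{j+1}-(1-\eta_j)Q_j]\leq C(\sigma\eta)^3G_j=Cc_0^2\,\eta\,G_j .
\]

Finally, $P_j\leq\frac12\sigma^2\gamma_j^2(1+2\sigma\gamma_j)^2R^2$, so $\E_jP_j\leq G_j$ for small $c_0$. Thus $W_j=\E[G_j+P_j]$ lies between $\E G_j$ and $2\E G_j$. For small $c_0$ we also have $\E\eta_j\geq3\eta/4$ and $Cc_0^2\leq1/4$. Then \eqref{eq:sweep} yields $W_{j+1}\leq W_j-\frac{\eta}{2}\E G_j\leq(1-\eta/4)W_j$, and the theorem follows.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $L$ be the least power of two with $L\geq\max\{L_0,4\log_2T\}$, where $L_0$ is a sufficiently large absolute constant. Put
\[
 \Lambda=L^{20},\quad \Gamma=\Lambda^6,\quad \epsilon=\Gamma^{-3},\quad \delta=\Gamma^{-4}.
\]
The \emph{mass} of a player on a set of steps is the sum of that player's rates there. We write, for example, $\alpha[s,t)=\sum_{s\leq r<t}\alpha_r$ and $\beta(s,t)=\sum_{s<r<t}\beta_r$.

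We use a resisting oracle \cite{ny}. After seeing the rates of step $t$, we may modify the function, provided that the observations at times up to $t$ are unchanged. Coordinates not yet in use have a quadratic cost and stay at zero. The function is nonsmooth until the last part of the proof.

\subsubsection{Blocks and Links}

A \emph{block} has an owner, a weight $E>0$, an \emph{activity} $\lambda\in[0,1]$, and a vector $w\in\R^{T+2}\times\R^T$. Its coordinates in the owner's variable are $\sqrt E(\lambda,w)$. It adds to $g$ or $h$ the cost
\[
 E\big[5\lambda^2+\lambda H(w/\lambda)\big],
\]
where $\lambda=0$ forces $w=0$ and has cost zero. Here $H$ is $2\norm{\cdot}^2$ plus a polyhedral convex function whose domain lies in the ball of radius $\sqrt2$. Initially $H$ is zero at the first basis vector $e_0$ and infinite elsewhere.

The second derivative of $2\norm{w}^2/\lambda$ in a direction $(\dot\lambda,\dot w)$ is
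\[
 4\norm{\dot w-\dot\lambda w/\lambda}^2/\lambda\geq2\norm{\dot w}^2-8\dot\lambda^2 .
\]
Hence the cost is $2$-strongly convex in the scaled coordinates. It is also Lipschitz on its domain.

With the opponent fixed, the owner's payoff from a block is $l\lambda+\inner{F}{w}$ minus the cost, for a scalar $l$ and a vector $F$. We call $l$ the \emph{load} and $\max_{w}\{\inner{F}{w}-EH(w)\}$ the \emph{bonus}. If $w^*$ attains this maximum, the response is $(\lambda^*,\lambda^*w^*)$, where $\lambda^*$ is the projection of $(\text{load}+\text{bonus})/(10E)$ onto $[0,1]$. The block is \emph{on} if $\lambda^*=1$. We have $F=0$ and zero bonus unless the block takes part in a chase, as defined below.

To \emph{link} a block at step $t$ with strength $s$, we create a block of the other player, with activity $\lambda'$. We add $s(\lambda-\xi)\lambda'$ to the payoff of the new block's owner, where $\xi$ is the largest value of $\lambda$ at times up to $t$. The new block receives the \emph{input} $s(\lambda-\xi)$ as its load, and the load of the old block decreases by $s\lambda'$. The new block has response zero at all times up to $t$, so past observations are unchanged.

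\subsubsection{The Chase}

For $\theta=k+r$ with an integer $k\geq0$ and $r\in[0,1)$, let $\psi(\theta)=(1-r)e_k+re_{k+1}$. Let $S$ be the matrix whose only nonzero entries are $S_{k,k+1}=1$ and $S_{k+1,k}=-1$. Then $\norm{S}\leq2$.

\begin{lemma}\label{lem:chase}
Let $K\geq1$, $d=\sqrt{\epsilon/K}$, and $A,B\in(0,\epsilon]$. Let $u_0,v_0\in[0,\epsilon]e_0$, $\varphi_0=\theta_0=W_0=W'_0=0$, and
\[
 u_{t+1}=u_t+\alpha_t(\psi(\varphi_t)-u_t),\quad
 v_{t+1}=v_t+\beta_t(\psi(\theta_t)-v_t).
\]
One can choose $\theta_{t+1},\varphi_{t+1},W_{t+1},W'_{t+1}$ from the rates of steps $0,\dots,t$ so that the following holds. In every run of at most $K$ steps with $\sum\alpha_t\leq A$ and $\sum\beta_t\leq B$, we have $0\leq\theta_{t+1}-\theta_t\leq1$ and, for all times $t,t'$,
\begin{gather}
 W_t\geq\alpha[0,t)-C\epsilon A,\label{eq:gain}\\
 \begin{split}
 W_{t'}-W_t-(u_{t'}-u_t)^\T S\psi(\theta_t)/d\qquad\\
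 \geq A\min\{1,\abs{\theta_{t'}-\theta_t}^2\}.
 \end{split}\label{eq:interp}
\end{gather}
The same holds with $(\varphi,W',v,\beta,B)$ in place of $(\theta,W,u,\alpha,A)$.
\end{lemma}

\begin{proof}
Let $P(\varphi,\theta)=\psi(\varphi)^\T S\psi(\theta)=-P(\theta,\varphi)$. For $\theta=k+r$, the function $P(\cdot,\theta)$ interpolates linearly the values $0$, $1-r$, $r$, $r-1$, $-r$, $0$ at $k-2,\dots,k+3$, and vanishes elsewhere. This gives three properties.
\begin{itemize}
\item[(P1)] $\abs{P}\leq1$, $P$ is $1$-Lipschitz in each argument, and $P=0$ if $\abs{\theta-\varphi}\geq3$.
\item[(P2)] On $\varphi\leq\theta$, $P(\cdot,\theta)$ is nonnegative and quasi-concave.
\item[(P3)] $P(\theta,\theta)=0$, and the slopes $\partial_\theta P$ and $-\partial_\varphi P$ are at least $1/2$ where $\abs{\theta-\varphi}\leq1/4$.
\end{itemize}
Put $X_t(\theta)=u_t^\T S\psi(\theta)$ and $Z_t(\theta)=P(\varphi_t,\theta)-X_t(\theta)$, so that $X_{t+1}=X_t+\alpha_tZ_t$. The vector $u_t$ is a nonnegative combination of $\psi(\varphi_0),\dots,\psi(\varphi_t)$ with total coefficient at most $2\epsilon$. Hence $\abs{X_t}\leq2\epsilon$, and $X_t$ is $2\epsilon$-Lipschitz.

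\emph{The rule.} Let step $t$ last $\alpha_t$ units of a continuous clock $s$. During it, $\theta$ increases at speed $\nu=1/(2^{13}dA)$ while $Z_t(\theta)<d$, and rests otherwise. Define
\[
 W(s)=\frac1d\int_0^s Z_{t(r)}(\theta(r))\,dr,
\]
where $t(r)$ is the step in progress. The values at the end of step $t$ are $\theta_{t+1}$ and $W_{t+1}$. Define $\varphi$ and $W'$ symmetrically.

\emph{The lead is small.} Place the coefficients of $u_0$ and $v_0$ at the point $0$, each $\alpha_t$ at $\varphi_t$, and each $\beta_t$ at $\theta_t$. Let $\rho_i(z)$ be the total amount within distance $i$ of $z$. Then $\rho_i\leq4\epsilon$, $\int\rho_i\leq8i\epsilon$, and $\abs{X_t}\leq\rho_3$ by (P1).

While $\theta$ moves in step $t$, we have $P(\varphi_t,\theta)\leq d+\rho_3(\theta)$. By (P3), continuity, and induction,
\begin{equation}\label{eq:lead}
 \theta-\varphi_t\leq2(d+\rho_3(\theta))\leq1/16 .
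\end{equation}
This persists while $\theta$ rests, because $\varphi$ is nondecreasing. Symmetrically, $\varphi_t-\theta_t\leq2(d+\rho_3(\varphi_t))$. Thus $\abs{\theta-\varphi_t}\leq1/16$ throughout step $t$, and $\theta_{t+1}-\theta_t\leq1/8$.

We have $Z_0(0)=0$ and
\[
 Z_{t+1}=P(\varphi_{t+1},\cdot)-P(\varphi_t,\cdot)+(1-\alpha_t)Z_t .
\]
At $\theta_{t+1}$, the first difference is nonpositive by (P3). By induction, $Z_t(\theta)\leq d$ along the whole run, with equality while $\theta$ rests.

\emph{Proof of \eqref{eq:gain}.} Let $z_t=\max\{\theta_t,\varphi_t\}$. By \eqref{eq:lead} and its symmetric version, each $z\in(z_t,z_{t+1}]$ satisfies $z\leq z_t+4d$ or $\rho_3(z)>d$. So $\theta$ travels at most $4dK+24\epsilon/d=28\epsilon/d$. Moreover,
\[
 d-Z_t(\theta)\leq d+(\varphi_t-\theta)_++\rho_3(\theta)\leq3d+3\rho_4(\theta).
\]
Consequently, $s-W(s)$ is nondecreasing and
\[
 0\leq s-W(s)=\frac1{d\nu}\int(d-Z)\,d\theta\leq2^{13}\cdot180\,\epsilon A\leq A .
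\]
This proves \eqref{eq:gain}. It also shows that any two values of $W$ differ by at most $A$.

\emph{Proof of \eqref{eq:interp}.} Let $s,s'$ be the clock values at times $t,t'$, and fix $\bar\theta=\theta_t$. Let $Y(r)$ interpolate the values $X_i(\bar\theta)/d$ linearly in the clock. The left side of \eqref{eq:interp} is $D(s')$, where
\begin{align*}
 D(s'')&=W(s'')-W(s)-Y(s'')+Y(s)\\
 &=\frac1d\int_s^{s''}\big[Z_{t(r)}(\theta(r))-Z_{t(r)}(\bar\theta)\big]\,dr .
\end{align*}
Suppose that $\Delta=\abs{\theta(s'')-\bar\theta}\leq1/8$. Then all arguments in the integrand are within $3/16$ of $\varphi_{t(r)}$, where $Z_{t(r)}$ has slope at least $1/4$. Since $\theta$ has speed at most $\nu$,
\begin{equation}\label{eq:near}
 D(s'')\geq\Delta^2/(8d\nu)=2^{10}A\Delta^2 .
\end{equation}
This settles the case $\abs{\theta_{t'}-\bar\theta}\leq1/8$. Otherwise, choose $s_1$ between $s$ and $s'$ with $\abs{\theta(s_1)-\bar\theta}=1/8$. By \eqref{eq:near}, $Y(s_1)\leq Y(s)-15A$. It suffices to show that $Y(s')\leq Y(s)-2A$.

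Let $s'<s$. Every step $i$ that begins before $s_1$ has $\varphi_i\leq\bar\theta-1/16$. For $\varphi\leq\varphi_i$, properties (P1)--(P3) give
\[
 P(\varphi_i,\bar\theta)\geq\min\{P(\varphi,\bar\theta),1/32\}\geq P(\varphi,\bar\theta)/32 .
\]
Hence $X_i(\bar\theta)\leq64\epsilon P(\varphi_i,\bar\theta)$ and $Z_i(\bar\theta)\geq0$. Thus $Y(s')\leq Y(s_1)$, as required. Having settled all $s'\leq s$, we know that $D(0)\geq0$. Therefore $Y(s)\geq Y(0)-A\geq-A$.

Let $s'>s$. The step $i$ in progress at $s_1$ has $\varphi_i-\bar\theta\in[1/16,3/16]$, so $Z_i(\bar\theta)\leq-1/32+2\epsilon\leq0$. Every later step has $P(\varphi_i,\bar\theta)\leq0$, so $X_{i+1}(\bar\theta)\leq(1-\alpha_i)X_i(\bar\theta)$. Thus, for some $\pi\in[1/2,1]$,
\[
 Y(s')\leq\pi(Y(s)-15A)\leq Y(s)-2A,
\]
where we used $Y(s)\geq-A$.
\end{proof}

A \emph{chase} between two blocks of different owners has a strength $\mu$, a step limit $K$, and mass limits $A$ for $x$ and $B$ for $y$. We require $\mu A\geq6E_y$ and $\mu B\geq6E_x$, where $E_x,E_y$ are the weights of the blocks. The chase starts only if both activities are at most $\epsilon$ and equal to their running maxima. It adds $\mu\,u^\T Sv/d$ to $f$, where $u$ and $v$ are the $\R^{T+2}$ parts of the vectors $w$ of the $x$-block and the $y$-block. It stops for good at the first step that would exceed a limit, or at whose start one of the blocks is not on.

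While the chase runs, we extend $H$ as follows. We describe the $y$-block and count time from the start of the chase. The $x$-block is symmetric because $S^\T=-S$. Let $w_t=(\psi(\theta_t),\chi_t)$, where coordinate $r$ of $\chi_t$ is $(\theta_{r+1}-\theta_r)/T$ for $r<t$ and zero otherwise. Then $\norm{w_t}^2\leq2$ and
\[
 \norm{w_t-w_{t'}}^2\leq3\min\{1,\abs{\theta_t-\theta_{t'}}^2\}.
\]
Put $F_t=(\mu S^\T u_t/d,0)$ and $H_t=(\inner{F_t}{w_t}-\mu W_t)/E_y$. By \eqref{eq:interp},
\[
 H_t\geq H_{t'}+\inner{F_{t'}/E_y}{w_t-w_{t'}}+2\norm{w_t-w_{t'}}^2 .
\]
These are the usual interpolation inequalities \cite{thg}. Let $H$ be $2\norm{\cdot}^2$ plus the lower convex envelope of the values $H_t-2\norm{w_t}^2$ at the points $w_t$ constructed so far. Then $H(w_t)=H_t$ and $F_t/E_y\in\partial H(w_t)$. So at time $t$ we have $w^*=w_t$, and the bonus is $\mu W_t$. Since both blocks are on, $u$ and $v$ do evolve as in Lemma~\ref{lem:chase}.

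These modifications preserve past observations. Before the chase, $F$ is a multiple of $e_1$ no larger than $F_0$. The $e_1$-coordinate is nonnegative on the domain of $H$ and zero at $e_0$. Hence $w^*=e_0$ with zero bonus at those times, and the added term vanishes because $e_0^\T Se_0=0$. Each new point has a positive $\chi$-coordinate that vanishes at all earlier points. So $H$ is unchanged on the convex hull of the earlier points, which contains all past values of $w/\lambda$.

\subsubsection{Ladders}

Add a step $-1$ with rates $(1,0)$, and let all variables be zero at time $-1$. Block $0$ belongs to $x$, has weight $E_0=1$, and has the constant input $20$. It is the first \emph{current block}. Two operations act on a current block of weight $E$ at a step $t$. Each creates a \emph{child}, which becomes the current block.

\textsc{Link}$(a,b)$ links a child of weight $\kappa Ea/80$ with strength $\kappa E$, where $\kappa=\min\{1/b,\sigma^2a/1280\}$.

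\textsc{Amp}$(a)$ does nothing unless $16a\leq\epsilon$ and $K_a=\lfloor\sigma^2a/\Gamma^{12}\rfloor\geq1$. Put $t^0=t$, and let $t^{i+1}\geq t^i$ be the first step such that the owner's mass on $[t^i,t^{i+1}]$ is at least $2a$. The operation lasts until $t^3$ and acts three times.
\begin{itemize}
\item At $t^0$, it links a \emph{helper} block of weight $Ea/(80\delta)$ with strength $E/\delta$.
\item At $t^1$, it starts a chase between the current block and the helper. The strength is $\mu=2\Gamma^2E/\delta$, the step limit is $K_a$, and the mass limits are $4a$ for the owner and $\delta$ for the opponent.
\item At $t^2$, it links a child of weight $\kappa Ea/80$ with strength $\kappa E$, where $\kappa=\Gamma/\delta$.
\end{itemize}
For each block in this chase, $\mu$ times the mass limit of its opponent is between $2\Gamma^2$ and $640\Gamma^2$ times its weight. So the requirement on $\mu$ holds. By \eqref{eq:gain}, each bonus is at least minus the block's weight while the chase runs.

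In the scaled coordinates, a link to a child has coefficient $\sqrt{80\kappa/a}\leq\sigma/4$, and a link to a helper has a smaller one. The chase term has norm at most $4\Gamma^2\sqrt{80K_a/(a\delta\epsilon)}\leq\sigma/4$. Each block occurs in at most four such terms. Hence $\norm{M}\leq\sigma$ by the Schur test, for every sequence of operations and rates.

We always apply \textsc{Link}$(\delta,2\Lambda\delta)$ at step $-1$. At time $0$, only block $1$ differs from its response, and its load is at most $1/\delta$. Thus
\begin{equation}\label{eq:initial}
 G_0\leq1/\delta .
\end{equation}

A \emph{ladder} consists of times $-1=t_0<t_1<\dots<t_{N+1}=T$ and parameters $a_k,b_k\in(0,\epsilon/2]$. Its $k$-th \emph{rung} is $[t_k,t_{k+1})$, which is led by $x$ for even $k$ and by $y$ for odd $k$. At step $t_k$, we apply \textsc{Link}$(a_k,b_k)$ or \textsc{Amp}$(a_k)$ to block $k$. Its child is block $k+1$, of weight $E_{k+1}$. We require the following.
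\begin{itemize}
\item[(R1)] The leader's mass on $[t_k,t_{k+1})$ is at least $a_k$. The opponent's mass on $(t_k,t_{k+1})$ is at most $b_k$.
\item[(R2)] $b_{k-1}b_{k+1}\leq a_k/8$, where $b_{-1}=b_{N+1}=0$.
\item[(R3)] If \textsc{Amp} is used, then $b_k=\delta$, $16a_k\leq\epsilon$, and $t_{k+1}=t^3\leq t_k+K_{a_k}$. The leader's mass on each $[t^i,t^{i+1})$ lies in $[a_k,2a_k]$, and the opponent's mass on $[t^1,t^2)$ is at least $\delta/\Gamma$.
\end{itemize}

\begin{lemma}\label{lem:ladder}
For a ladder, $G_T\geq E_{N+1}/8$.
\end{lemma}

\begin{proof}
We prove two claims by induction on $k$. First, the activity $\lambda_k$ is nondecreasing and at most $b_{k-1}$ up to time $t_k$. Second, the input of block $k$ is at least $20E_k$ at all times in $[t_k,t_{k+1}]$, where $t_{N+2}=T$. Both hold for $k=0$.

Assume them for $k\leq N$. A block created at step $t_k$ or later has response zero at time $t_k$. By (R1), its activity is at most $b_k$ up to time $t_{k+1}$. Under \textsc{Link}, the child therefore lowers the load of block $k$ by at most $E_k$. So block $k$ is on throughout $[t_k,t_{k+1}]$.

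The same conclusion holds under \textsc{Amp}, by induction on time. While block $k$ is on, a mass $a_k$ raises its activity from $\xi\leq\epsilon$ by at least $(1-\xi)(1-e^{-a_k})\geq a_k/2$. From time $t^1$ on, the helper's input is thus at least $40$ times its weight. Both activities are nondecreasing and at most $\epsilon$ up to $t^1$, so the chase starts. Its limits hold by (R1) and (R3). The helper lowers the load of block $k$ by at most $E_k$, and each bonus is at least minus the corresponding weight. The child acts only after time $t^2$, and lowers the load by at most $\Gamma E_k$. By then, \eqref{eq:gain} gives block $k$ a bonus of at least $\mu\delta/\Gamma-E_k=(2\Gamma-1)E_k$. Hence both blocks stay on until $t_{k+1}$.

In either case, $\lambda_k$ is nondecreasing up to time $t_{k+1}$. So are the load and the response of the child, and hence its activity. This proves the first claim for $k+1$.

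The child's threshold satisfies $\xi\leq b_{k-1}+4a_k$, and $\lambda_k\geq\xi+a_k/2$ at time $t_{k+1}$. Block $k$ is still on at that time, so step $t_{k+1}$ does not decrease $\lambda_k$. The remaining steps of rung $k+1$ multiply it by at least $1-b_{k+1}$. By (R2), at all times in $[t_{k+1},t_{k+2}]$,
\[
 \lambda_k-\xi\geq a_k/2-(b_{k-1}+5a_k)b_{k+1}\geq a_k/4 .
\]
The child's input is thus at least $\kappa E_ka_k/4=20E_{k+1}$.

At time $T$, block $N+1$ is on and has activity at most $1/2$. Now apply \eqref{eq:residual}.
\end{proof}

\subsubsection{Programs}

We divide a sequence of rates into \emph{phases}. The first phase starts at $\tau=0$ and is led by $x$. We describe a phase led by $x$; for a phase led by $y$, exchange the players. Let $\tau'$ be the first step with $\beta[\tau,\tau']\geq\delta$, and let $\tau''$ be the first step with $\alpha(\tau',\tau'']\geq\delta$. Each is set to $T$ if no such step exists. The first applicable case below determines what follows.
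\begin{itemize}
\item \emph{Type I:} $\beta[\tau',\tau'')\geq\Lambda\delta$. The next phase starts at $\tau''$ and is led by $y$.
\item \emph{Last phase:} $\tau''=T$.
\item \emph{Type II:} $\beta_{\tau''}\geq\Lambda^2\delta$. The next phase starts at $\tau''+1$ and is led by $y$.
\item \emph{Type III:} otherwise. The next phase starts at $\tau''+1$ and is led by $x$.
\end{itemize}
The steps $\tau'$ and $\tau''$ of all phases are \emph{marked}. Whether step $t$ is marked depends only on the rates of steps up to $t$.

A \emph{program} is a list of at most $11T$ instructions. It has a pointer $t$, initially $0$, and stops if the pointer reaches $T$. With $a,b\in\{2^{-1},\dots,2^{-L}\}$ and $j\in\{1,\dots,2^L\}$, the instructions are as follows.
\begin{itemize}
\item Increase $t$ by one.
\item Move to the first marked step $t'\geq t$.
\item \textsc{Wait}$(j,a)$, for a specified player: move to the first $t'\geq t$ such that this player's mass on $[t,t']$ is at least $ja$.
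\item Apply \textsc{Link}$(a,b)$ at $t$.
\item Apply \textsc{Amp}$(a)$ at $t$ and move to $t^3$.
\end{itemize}
A program acts at a step using only the rates seen so far. It therefore defines a valid resisting oracle for every sequence of rates.

Give \textsc{Wait}$(j,a)$ the \emph{share} $L^{-3}/j$, and every other instruction the share $L^{-3}$. These shares sum to at most $1/2$. The share $\omega$ of a program is the product of the shares of its instructions. Hence the shares of all programs sum to at most $2$.

\begin{lemma}\label{lem:program}
For every sequence of rates in $[0,1]^2$, some program builds a ladder with
\[
 \omega E_{N+1}\geq\delta^4\exp\big(-L^3\Gamma^{17}T/\sigma^2\big).
\]
\end{lemma}

\begin{proof}
We write the program phase by phase, knowing all rates. At the start $\tau$ of a phase, the pointer is at $\tau$, and one rung is open. It began at some $t<\tau$ and has the same leader as the phase, say $x$. We maintain
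\[
 \alpha[t,\tau)\geq a^\circ,\qquad\beta(t,\tau)\leq b^\circ
\]
for powers of two $a^\circ\in[\delta,\Lambda^2\delta]$ and $b^\circ\in[\delta,4\Lambda^2\delta]$. Initially $a^\circ=b^\circ=\delta$.

The open rung uses \textsc{Link} with first parameter $a^\circ$. We fill in the second parameter when we close the rung, which does not affect the share. If it is closed in $[\tau,\tau']$, then $2b^\circ$ satisfies (R1). If it is closed at $\tau''$ and the phase is not of type I, then $2\Lambda b^\circ$ does. The fixed parameter of rung $0$ covers both cases. It costs an extra factor of at most $\Lambda$, which we account for at the end.

We track $\Pi=\omega Ea^\circ/b^\circ$, where $\omega$ is the share of the instructions written so far and $E$ is the weight of the open rung's block. Initially $\Pi=1$. Let $K=\tau'-\tau+1$. Call a phase other than the last \emph{fast} if $K\leq\sigma^2/\Gamma^{17}$, and \emph{slow} otherwise. Every rung closed below has $a_kb_k\geq\delta^2/(32K\Gamma)$. In a fast phase, \textsc{Link} therefore has $\kappa=1/b_k$ and multiplies the weight by $a_k/(80b_k)$. In each phase, five instructions of the first two kinds suffice to visit the remaining marked steps and reach the next phase.

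\emph{Type I.} Close the rung at $\tau'$ and open the next one there. Its pair is $(a^\circ,b^\circ)=(\Lambda\delta,\delta)$. If the phase is fast, $\Pi$ is multiplied by at least $\Lambda L^{-18}/160\geq1$.

\emph{Type II.} Close the rung at $\tau''$ and open the next one there, with pair $(\Lambda^2\delta,\delta)$. If the phase is fast, the same bound holds.

\emph{Type III: choice of windows.} Cut $[\tau,\tau']$ into windows from right to left, closing a window as soon as its $x$-mass reaches $\delta$. Each window has $x$-mass less than $\delta$ without its first step. Each window except the leftmost has total $x$-mass at least $\delta$.

Keep the windows $J$ whose $y$-mass is at least $\delta\abs{J}/(2K)$. Their total $y$-mass is at least $\delta/2$. Their individual $y$-masses lie in $[\delta/(2T),2\Lambda\delta]$, which meets at most $L$ dyadic classes. So there is a power of two $a\leq\Lambda\delta$ such that at least $\delta/(32La)$ kept windows have $y$-mass in $[8a,16a)$. Each of them satisfies
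\begin{equation}\label{eq:length}
 1\leq\abs{J}\leq32Ka/\delta .
\end{equation}
Retain every other one, which leaves $n'\geq\delta/(64La)$ pairwise nonadjacent windows.

If $n'<L$, select one of them and put $r=1$. In this case $a\geq\delta/L^3$. Otherwise, form $\lfloor n'/L\rfloor$ disjoint groups of $L$ consecutive retained windows. Since $\beta[\tau,\tau')<\delta$, one group spans an interval whose $y$-mass, excluding step $\tau'$, is at most $2L\delta/n'\leq L^3a$. Select this group and put $r=L$.

\emph{Type III: rungs.} In each selected window we place a rung led by $y$. If the window has a step with $\beta_t\geq a$, some \textsc{Wait}$(j,a)$ stops exactly there. We use the rung $[t,t+1)$ with \textsc{Link}$(a,\delta/\Gamma)$.

Otherwise, some \textsc{Wait}$(j,a)$ stops at a step $t^0$ of the window that is preceded in the window by $y$-mass less than $a$. The steps $t^1,t^2,t^3$ defined from $t^0$ lie in the window, and each $[t^i,t^{i+1})$ has $y$-mass in $(a,2a)$. There are three cases.
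\begin{itemize}
\item If the phase is slow, use $[t^1,t^2)$ with \textsc{Link}$(a,\delta)$.
\item If it is fast and $\alpha[t^1,t^2)\leq\delta/\Gamma$, use $[t^1,t^2)$ with \textsc{Link}$(a,\delta/\Gamma)$.
\item Otherwise, use $[t^0,t^3)$ with \textsc{Amp}$(a)$. Here (R3) holds, because \eqref{eq:length} gives $\abs{J}\leq K_a$.
\end{itemize}
In a fast phase, every window rung multiplies the weight by $\Gamma a/(80\delta)$.

Close the open rung where the first window rung begins. The interval between two consecutive window rungs contains a whole window that is not the leftmost. It is therefore a rung led by $x$ with \textsc{Link}$(\delta,L^3a)$. The last window rung ends by time $\tau'+1$, and we open a rung led by $x$ there. By the definition of type III, its pair at the start of the next phase can be taken to be $(\delta,4\Lambda^2\delta)$.

Each window takes at most five instructions, including the \textsc{Link} at the end of its rung. Only the first of them needs $j>1$. We have $j\leq2\Lambda\delta/a$ for the first window and $j\leq2L^3$ for the others. In a fast phase, $\Pi$ is thus multiplied by at least
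\begin{multline*}
 \frac{1}{640\Lambda^2}\Big(\frac{\Gamma a}{80\delta}\Big)^{r}\Big(\frac{\delta}{80L^3a}\Big)^{r-1}
 \cdot\frac{a\,L^{-15(r+1)}}{2\Lambda\delta\,(2L^3)^{r-1}}\\
 \geq\Lambda^{-4}\Big(\frac a\delta\Big)^2\Big(\frac{\Gamma}{L^{22}}\Big)^r\geq1 .
\end{multline*}
The last inequality uses $a/\delta\geq L^{-3}$ if $r=1$, and $a/\delta\geq2^{-L}$ if $r=L$.

\emph{Validity.} In the last phase, close the open rung at $T$. All parameters are powers of two in $[2^{-L},\epsilon/2]$, all $j$ are at most $2^L$, and at most $11T$ instructions are used. Condition (R2) holds whenever $a_k\geq\delta/L^3$, because $\epsilon^2\leq\delta/(8L^3)$. Every other rung is a window rung with $r=L$. One of its neighbors has second parameter $L^3a_k$, so (R2) follows from $L^3\epsilon\leq1/8$.

\emph{Total.} A slow phase closes at most $2L$ rungs, each of which multiplies the weight by at least $2^{-3L}$. It uses at most $5L+6$ instructions, each of share at least $2^{-2L}$, and it changes $a^\circ/b^\circ$ by a factor of at least $\Lambda^{-5}$. Hence it multiplies $\Pi$ by at least $e^{-L^3}$. The intervals $[\tau,\tau']$ are disjoint, so there are at most $\Gamma^{17}T/\sigma^2$ slow phases. Finally, the last rung multiplies the weight by at least $\delta^3$, and $a^\circ/b^\circ\leq\Lambda^2$. Including the factor $\Lambda$ for rung $0$, the claim follows from $\delta\leq\Lambda^{-3}$.
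\end{proof}

\subsubsection{Assembly and Smoothing}

Take the direct sum of the functions built by all programs. A function $f$ with share $\omega$ enters as $\omega f(x/\sqrt\omega,y/\sqrt\omega)$. This scaling preserves strong convexity and the interaction matrix, and multiplies the gap by $\omega$. The dimensions and the initial point depend only on $T$.

We add one auxiliary summand to ensure that distinct iterates receive distinct responses. It starts as $2\norm{x'}^2+x'^\T y'-2\norm{y'}^2$ on $\R^{T+2}\times\R^{T+2}$, with unit initial vectors. Suppose that $x'_t$ differs from all earlier $x'_s$. Its response $q$ then differs from all earlier responses, because the auxiliary cost $h'$ is differentiable.

Let $\mathcal{S}$ be the span of $y'_0$ and the earlier responses. If $q\in\mathcal{S}$, add to $h'$ a small multiple of $\chi(y')\inner{y'}{e}$. Here $e\perp\mathcal{S}$ is a unit vector, and $\chi$ is a smooth bump that equals $1$ at $q$ and vanishes near the earlier responses. Past observations are preserved, and $h'$ remains $2$-strongly convex. The point $q$ is still optimal within $\mathcal{S}$ but is no longer stationary, so the new response lies outside $\mathcal{S}$. Treat the other player likewise.

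For each player, the auxiliary initial vector and the responses to distinct iterates are now linearly independent. We claim that a linear map sends them to the corresponding vectors of the full sum. Suppose that this holds for both players before time $t$. By \eqref{eq:algo}, the maps send the auxiliary iterates to the full iterates up to time $t$. If an auxiliary iterate repeats, so do the full iterate and both responses. If it is new, its response is independent of the earlier vectors, and the map extends. This proves the claim. In particular, $\hat y(x_s)=\hat y(x_t)$ implies $x_s=x_t$ in the full sum, and likewise for the other player.

Now run the deterministic rule against this sum. The observations at time $t$ depend only on the earlier rates, so this defines a sequence of rates. The final function reproduces all observations up to time $T$. Gaps add over summands. By \eqref{eq:initial} and Lemmas~\ref{lem:ladder} and~\ref{lem:program},
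\begin{equation}\label{eq:final}
 0<G_0\leq\frac2\delta+C,\qquad
 G_T\geq\frac{\delta^4}{8}\exp\Big(-\frac{L^3\Gamma^{17}T}{\sigma^2}\Big).
\end{equation}

It remains to smooth the function. The cost $h$ is $2$-strongly convex. It has a subgradient at every point of its domain, because each block cost is Lipschitz on its domain. Choose one subgradient at each of the finitely many points $y_t$ and $\hat y(x_t)$ with $t\leq T$. At $\hat y(x_t)$, choose $M^\T x_t$, which is unambiguous by the preceding argument.

These subgradients define affine minorants of the strictly convex function $h-\frac12\norm{\cdot}^2$. Near each chosen point, its own minorant is strictly the largest. Convolve the maximum of the minorants with a symmetric smooth probability density of sufficiently small support, and add $\frac12\norm{\cdot}^2$. The result is finite, $\mathcal{C}^\infty$, and $1$-strongly convex, and it has the chosen values and gradients at the chosen points. Do the same for $g$.

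The new function belongs to $\mathcal{B}_\sigma\cap\mathcal{C}^\infty$ and yields the same observations. The rule therefore chooses the same rates, and \eqref{eq:final} still holds. Since $L\leq C\ell$ and $\ell\geq2$, this gives \eqref{eq:lower}.

\end{document}
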